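# Avoiding Catastrophe by Delegation: which mentors can be followed, and with how much help

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose errors may be irreversible can protect itself by handing some decisions to a mentor. Existing guarantees on continuous state spaces need a mentor class of finite Littlestone dimension, or else smooth dynamics. We determine the optimal trade-off between delegations, risk of catastrophe and regret for every class of mentors, up to constant factors in these quantities. This yields a necessary and sufficient condition for safe learning with sublinearly many delegations. The condition says that the entropy argument of delegative reinforcement learning is complete: whenever safe learning is possible, some concave function of the posterior proves it. We also give an explicit deterministic algorithm which needs no smoothness and covers every fixed neural network architecture with standard activations. In dimension $n$, the best joint bound on regret and delegations is $T^{2n/(2n+1)}$ for the hardest Littlestone classes, and $T^{(n+1)/(n+2)}$ up to logarithms for linear mentors. Mentors with an arbitrary convex decision region can be followed safely if and only if $n\le 2$.

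## 1 Introduction

A *mentored agent* is a system that, on each of $T$ rounds, either acts or lets a mentor act and observes the choice. An action that the mentor would not have taken carries some probability of irreparable harm, which we call its *hazard*. The expected sum of the hazards is the agent's *risk*. We want the risk to tend to zero while the number of delegations $Q$ is $o(T)$. This is much stronger than the usual demand of online learning, that the *average* loss tend to zero.

Plaut, Zhu and Russell (2025) posed this problem for inputs in $\mathbb R^n$ under *local generalization*: the hazard of an action is at most proportional to the distance to a point where the mentor takes it. For example, suppose that the mentor brakes inside one unknown ball and drives on elsewhere. A budget of $Q$ delegations can miss a ball of radius about $Q^{-1/n}$. The agent may spend about $T/Q$ rounds there, which suggests a risk of $TQ^{-1-1/n}$.

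Plaut, Zhu and Russell show that the goal is unattainable for unrestricted mentors. They attain it when the mentor belongs to a class of finite Littlestone dimension, or when the class has finite VC dimension and the inputs have bounded densities. They also treat piecewise constant mentors on the line. Plaut, Liévano-Karim, Zhu and Russell (2025) extend the two general guarantees to regret in Markov decision processes (MDPs) with irreversible dynamics. The method combines random queries with a nearest neighbor test. Tuned to a budget $Q$, it gives risk $TQ^{-1-1/n}$ up to logarithms.

These assumptions exclude natural cases. Linear policies already have infinite Littlestone dimension, and deterministic dynamics have no densities. The first of these papers leaves open what happens for adversarial inputs beyond Littlestone classes, and asks what could replace local generalization. To our knowledge, it was also unknown whether the rate is optimal.

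Several other models have similar feedback. Cohen, Hutter and Nanda (2022) and Ebtekar and Cohen (2026) study Bayesian agents that defer to a mentor. Gangrade et al. (2021) count the mistakes of a classifier that sees labels only when it abstains. With full feedback, Guruganesh et al. (2021) study the loss given by the distance to a decision region. None of these works determines when the total hazard can vanish.

Our starting point is the delegative reinforcement learning of Kosoy (2019). Her agent delegates when its posterior does not certify an action as safe. Each such delegation lowers the expected entropy of the posterior, so there cannot be many. That analysis concerns finitely many finite MDPs, and its worst-case form loses a factor equal to the number of hypotheses.

We keep the rule of delegating when no action looks safe, and allow any concave function of the posterior to serve as the entropy. We show that (i) the smallest such function determines the optimal risk and the optimal regret of every class, under any assumed bound on hazards, and (ii) a version of the argument run at many scales gives an explicit algorithm. These results produce concrete criteria and rates. In particular, among classes with regular decision regions and metric entropy of order $\gamma^{-p}$, safe learning is possible for $p<1$ and impossible for $p>1$.

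Section 2 contains the definitions and statements. Appendix A describes the algorithms, the plan of the proofs and the origins of the techniques. Appendix B gives the proofs.

## 2 Results

Fix an infinite set $\mathcal X$ of inputs and a finite set $\mathcal A$ of at least two actions. The symbol $\bot$ denotes delegation.

**Definition 1.** A *hypothesis* $h$ consists of nonempty sets $M_h(x)\subseteq\mathcal A$ for $x\in\mathcal X$, and a function $c_h:\mathcal X\times\mathcal A\to[0,1]$ with $c_h(x,b)=0$ for $b\in M_h(x)$. We put $c_h(x,\bot):=0$. A *class* $\mathcal H$ is a nonempty set of hypotheses.

Here $M_h(x)$ lists the actions the mentor might take, and $c_h$ is the hazard.

**Definition 2.** An *adversary* consists of some $h\in\mathcal H$ and a rule that chooses $x_t\in\mathcal X$ and $b_t\in M_h(x_t)$ from the agent's earlier moves. A possibly randomized *agent* knows $\mathcal H$ and $T$. On round $t$ it sees $x_t$ and chooses $a_t\in\mathcal A\cup\{\bot\}$. It sees the *answer* $b_t$ only if $a_t=\bot$, and never sees hazards. Define

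$$\operatorname{Risk}(T,Q):=\inf_{\text{agent}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T c_h(x_t,a_t),$$

where the infimum is over agents with at most $Q$ expected delegations against every adversary.

**Definition 3.** An *instance* consists of some $h\in\mathcal H$, a mentor policy $\pi$ with $\pi(x)\in M_h(x)$, and an MDP on $\mathcal X$. The MDP has an initial state, a reward $r:\mathcal X\to[0,1]$ and a kernel $P$ such that

$$\operatorname{d_{tv}}\big(P(x,a),P(x,\pi(x))\big)\le c_h(x,a)\quad\text{for all }x,a. \tag{1}$$

The agent does not know the instance. It observes states and rewards along a single trajectory of length $T$. Delegating at $x$ executes and reveals $\pi(x)$. The *regret* is the expected total reward of $\pi$ minus that of the agent. We write $\operatorname{Reg}(T,Q)$ for the minimax regret among agents with at most $Q$ expected delegations in every instance.

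To avoid measurability conditions on $\mathcal H$, we take each $P(x,a)$ to have countable support. The explicit algorithm of Theorem 2 does not need this restriction.

**Definition 4.** A *belief* is a finitely supported probability measure on $\mathcal H$. An input $x$ is *$\varepsilon$-unsafe* for a belief $\mu$ when

$$\mathbb E_{h\sim\mu}\,c_h(x,a)>\varepsilon\quad\text{for every }a\in\mathcal A.$$

A *response* at $x$ is a convex decomposition $\mu=\sum_b p_b\mu_b$ in which each $\mu_b$ is supported on $\{h: b\in M_h(x)\}$. An *$\varepsilon$-entropy* is a nonnegative concave function $\Phi$ on beliefs such that

$$\Phi(\mu)\ge 1+\sum_b p_b\Phi(\mu_b) \tag{2}$$

for every response at every input that is $\varepsilon$-unsafe for $\mu$. With the infimum taken over $\varepsilon$-entropies, and $\inf\emptyset=\infty$, put

$$D(\varepsilon):=\inf_\Phi\sup_\mu\Phi(\mu),\qquad \varepsilon^*(Q):=\inf\{\varepsilon>0: D(\varepsilon)\le Q\}.$$

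In words, $D(\varepsilon)$ is the least budget of uncertainty from which every forced delegation spends one unit. It is nonincreasing in $\varepsilon$, it vanishes at $\varepsilon=1$, and it does not involve the horizon.

**Theorem 1.** *For every class and all positive integers $Q$ and $T\ge512Q$,*

$$2^{-10}\,T\varepsilon^*(64Q)\ \le\ \operatorname{Risk}(T,Q)\ \le\ 2\,T\varepsilon^*(Q/2),$$

$$\frac{T\min\{1,\,T\varepsilon^*(64Q)\}}{2^{12}|\mathcal A|^2}\ \le\ \operatorname{Reg}(T,Q)\ \le\ T\min\{1,\operatorname{Risk}(T,Q)\}.$$

**Corollary 1.** *The following are equivalent.*

1. *$\operatorname{Risk}(T,Q_T)\to0$ for some $Q_T=o(T)$.*
2. *$\operatorname{Reg}(T,Q_T)=o(T)$ for some $Q_T=o(T)$.*
3. *$\varepsilon D(\varepsilon)\to0$ as $\varepsilon\to0$.*

We call such a class *safely learnable*. The agent behind Theorem 1 comes from a minimax argument and is not explicit. The next theorem gives an explicit agent in terms of more familiar quantities.

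**Definition 5.** Let $N(\gamma)$ be the largest number of hypotheses whose hazard functions are pairwise more than $\gamma$ apart in the supremum norm. Let $\operatorname{El}(\gamma)$ be the largest length of a sequence $(x_1,b_1),(x_2,b_2),\dots$ such that, for each $t$, some $h\in\mathcal H$ has $c_h(x_t,b_t)>2\gamma$ and $c_h(x_s,b_s)\le\gamma$ for all $s<t$.

The second quantity is a variant of the eluder dimension (Russo and Van Roy, 2013). The witnessing hypotheses are pairwise more than $\gamma$ apart, so $\operatorname{El}(\gamma)\le N(\gamma)$.

**Theorem 2.** *Fix $\rho\in(0,1]$, an integer $J\ge0$ and $0<Q\le T$. Put $\gamma_j:=2^{-j}\rho$, and assume that*

$$I:=\sum_{j=0}^J\gamma_j\ln\big(2N(\gamma_j)\big)$$

*is finite. Against every adversary, the deterministic algorithm of Appendix A delegates at most $\operatorname{El}(\rho)+Q$ times and satisfies*

$$\sum_{t=1}^Tc_h(x_t,a_t)\le T\left(2\gamma_J+\frac{12I}{Q}\right).$$

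*Its regret in every instance is at most $T$ times this bound. When $\mathcal X$ is a standard Borel space and the hazards are Borel, the regret bound holds for all Borel MDPs and mentors satisfying (1).*

We now specialize to local generalization.

**Definition 6.** Let $\mathcal X\subset\mathbb R^n$ be the closed ball of diameter $1$ about the origin. A *policy class* is a set of maps $\pi:\mathcal X\to\mathcal A$, each regarded as the hypothesis

$$M_\pi(x):=\{\pi(x)\},\qquad c_\pi(x,a):=\operatorname{dist}\big(x,\pi^{-1}(a)\big).$$

The distance to the empty set is taken to be $1$.

The class is *regular* if there is $\kappa\in(0,1]$ with the following property. For every member $\pi$, every $z\in\mathcal X$ and every $s\in(0,1]$, there is $z'\in\mathcal X$ within $s$ of $z$ such that $\pi$ equals $\pi(z)$ at all points of $\mathcal X$ within $\kappa s$ of $z'$.

The class is *definable* if it has the form $\{\pi_\theta:\theta\in\mathbb R^m\}$, where the sets $\{(\theta,x):\pi_\theta(x)=a\}$ are definable in a common o-minimal expansion of the real field.

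For policy classes, (1) is exactly local generalization with constant $1$, and $\operatorname{Risk}$ is the minimax additive regret of Plaut, Zhu and Russell. A constant $L\ge1$ multiplies the upper bounds on risk by $L$. The real exponential field is o-minimal (Wilkie, 1996). Hence every fixed network architecture built from ReLU, sigmoid, tanh and softmax units, with unrestricted weights, gives a definable class.

**Corollary 2.**

1. *Any class with $\int_0^1\ln N(\gamma)\,d\gamma<\infty$ is safely learnable. No metric on $\mathcal X$ is needed.*
2. *A safely learnable regular policy class has $\ln N(\gamma)=o\big(\gamma^{-1}\ln(1/\gamma)\big)$.*
3. *The indicators of nonempty compact convex subsets of $\{\|x\|\le1/4\}$ form a safely learnable class if and only if $n\le2$.*

The planar class in part 3 has infinite VC dimension.

In the next statement, $Q$ is sufficiently large and $T\ge512Q$. Constants may depend on $n$ and $|\mathcal A|$, and in parts 2–4 on the class.

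**Corollary 3.** *For policy classes, the following hold.*

1. *If $1\le d\le Q/4$, the supremum of $\operatorname{Risk}(T,Q)$ over classes of Littlestone dimension at most $d$ is $\Theta(d\,TQ^{-1-1/n})$.*
2. *Every definable class has risk $O(TQ^{-1-1/n}\ln Q)$. Indicators of balls have risk $\Omega(TQ^{-1-1/n})$.*
3. *The linear policies, which maximize affine scores and break ties in a fixed order, have risk $\Omega(TQ^{-1-2/(n+1)})$ and $O(TQ^{-1-2/(n+1)}\ln Q)$.*
4. *Suppose $\ln N(\gamma)=O(\gamma^{-p})$. The risk is $O(TQ^{-1-(1-p)/n})$ if $0<p<1$, and $O(TQ^{-1/p})$ if $p>1$. A regular class with $\ln N(\gamma)=\Omega(\gamma^{-p})$ has risk $\Omega\big(T(Q\ln Q)^{-1/p}\big)$.*

*Each upper or lower bound $R$ above gives the corresponding bound $T\min\{1,R\}$ on $\operatorname{Reg}(T,Q)$.*

Equating regret with $Q$ gives the exponents in the abstract. The upper bound in part 1 is what the method of Plaut et al. achieves, up to logarithms, and the lower bound shows that this rate is optimal. Part 2 reaches the same exponent without either of their assumptions. Part 3 improves the exponent for every $n\ge2$.

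Logarithmic gaps remain in parts 2–4, and we do not claim that the bound for $p<1$ is tight for each class. Classes between the two conditions of Corollary 2 must be decided by Corollary 1.

## A Proof Outline

The upper bound of Theorem 1 starts from a Bayesian agent with a prior over adversaries. It delegates exactly when the input is $\varepsilon$-unsafe for its posterior. Its risk is at most $\varepsilon T$, and (2) limits it to $D(\varepsilon)$ expected delegations. This is Kosoy's argument, with a general concave uncertainty function in the sense of DeGroot (1962). The minimax theorem removes the prior, as in Bubeck et al. (2015).

For the converse, we identify the least $\varepsilon$-entropy by splitting beliefs, in the manner of Aumann and Maschler (1995). If it is large, there is a long random sequence of inputs, each unsafe even given all earlier answers. We let a Markov chain linger at each of them. The agent must pass most of them without help.

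This bounds the risk from below, but regret needs one more step. A large expected sum of hazards could come from a rare event, and an agent can fall into a trap only once. We therefore select one typical action of the agent at each input and count only its hazard. For a fixed hypothesis, the resulting random variable is at most $4|\mathcal A|$ times its mean. It therefore also bounds the probability of being trapped.

The algorithm of Theorem 2 replaces the posterior by one weight vector per scale. Let $F_j$ be a largest family of hazard functions from $\mathcal H$ that are pairwise more than $\gamma_j$ apart. Say that $f\in F_j$ *objects* to $a$ at $x$ if $f(x,a)>\gamma_j$. Put

$$\eta:=2I/Q,\qquad\lambda:=Q/(2T).$$

```
 1  w_j(f) ← 1 for all j = 0,…,J and f ∈ F_j
 2  for t = 1,…,T:
 3      observe x
 4      q_j(a) ← fraction of the weight w_j that objects to a at x
 5      call a admissible if
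 6          (A) f(x,a) ≤ 2ρ for every f ∈ F_0 with w_0(f) > 0, and
 7          (B) Σ_j γ_j q_j(a) ≤ η
 8      if some action is admissible:
 9          take the first admissible action a
10          multiply w_j(f) by 1+λ whenever f ∈ F_j objects to a
11      else:
12          delegate and observe the answer b
13          set w_j(f) ← 0 whenever f ∈ F_j objects to b
```

On a delegation, the mentor's own action was inadmissible, so the answer refutes some objectors. Line 10 strengthens the objectors that were overruled. The true hypothesis can therefore be overruled only so often, and no random queries are needed.

Joshi et al. (2025) use a related increase of weights when learning from demonstrations. Potentials over several scales, and the parallel-body volume used in Proposition 7, appear in contextual search (Liu, Paes Leme and Schneider, 2021). The integral in Corollary 2 also bounds the loss of realizable online regression with full feedback (Doron-Arad, Mehalel and Mossel, 2026). Our concrete lower bounds use trees with a margin, related to the extended mistake trees of Zhang and Chaudhuri (2016).

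## B Proof Details

**Definition 7.** An *$\varepsilon$-scheme* is a finite rooted tree with a belief at each node and positive transition probabilities on the edges. The belief at an internal node is the corresponding average of its children's beliefs. Some internal nodes are marked as *tests*. A test carries an input that is $\varepsilon$-unsafe for its belief, and its children, labeled by answers, form a response at that input.

To run a scheme, follow a random path to a leaf and draw $h$ from the leaf's belief. Conditional on reaching a node, $h$ is distributed according to that node's belief. Let $K$ be the number of tests on the path.

**Proposition 1.** *$D(\varepsilon)$ is the supremum of $\mathbb EK$ over $\varepsilon$-schemes. If it is finite, some $\varepsilon$-entropy attains it. If $D(\varepsilon)>2k$ for a positive integer $k$, then some scheme has $\Pr[K\ge k]>1/2$.*

*Proof.* Let $\Phi^*(\mu)$ be the supremum of $\mathbb EK$ over schemes with root belief $\mu$. By induction on the depth, concavity and (2) give $\Phi^*\le\Phi$ for every $\varepsilon$-entropy $\Phi$.

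Conversely, suppose that $\Phi^*$ is bounded. Joining schemes under an unmarked root shows that $\Phi^*$ is concave. Joining them under a test shows (2). This proves the first two claims.

Suppose that every scheme has $\Pr[K\ge k]\le1/2$. The subtree reached after any test is again a scheme, so $\Pr[K\ge jk]\le2^{-j}$ for all $j\ge0$. Hence $\mathbb EK\le k\sum_{j\ge0}2^{-j}=2k$. ∎

**Proposition 2.** *If $D(\varepsilon)\le Q/2$, then $\operatorname{Risk}(T,Q)\le2\varepsilon T$.*

*Proof.* Let $\Phi\le Q/2$ be an $\varepsilon$-entropy. Fix a finitely supported prior on adversaries. Let $\mu_t$ be the posterior law of $h$ after seeing $x_t$, and let $\mu_t^+$ be its law at the end of round $t$.

If $x_t$ is $\varepsilon$-unsafe for $\mu_t$, delegate. Otherwise take an action whose expected hazard under $\mu_t$ is at most $\varepsilon$. The Bayesian risk is at most $\varepsilon T$.

The posterior is a martingale, so concavity gives $\mathbb E\Phi(\mu_{t+1})\le\mathbb E\Phi(\mu_t^+)$. On a delegation, conditioning on the answer is a response at $x_t$. Thus (2) gives

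$$\mathbb E\Phi(\mu_t^+)\le\mathbb E\Phi(\mu_t)-\Pr[a_t=\bot].$$

Summing, there are at most $Q/2$ expected delegations. So for each such prior, some deterministic agent has $\mathbb E\ell\le2$, where

$$\ell:=\frac1{\varepsilon T}\sum_tc_h(x_t,a_t)+\frac2Q\,\big|\{t:a_t=\bot\}\big|.$$

Deterministic agents form a compact product of finite sets, with one coordinate per history. Against a fixed adversary, $\ell$ depends on finitely many coordinates. Consider the weak-* compact set of Radon probability measures on this product. Each adversary defines a closed subset of it by the condition $\mathbb E\ell\le2$.

By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, they all do. Both terms of $\ell$ are nonnegative, so an agent in the intersection has risk at most $2\varepsilon T$ and at most $Q$ expected delegations against every adversary. ∎

**Proposition 3.** *In any instance, the regret of an agent is at most $T\min\{1,\mathbb E\sum_tc_h(x_t,a_t)\}$. Consequently, $\operatorname{Reg}(T,Q)\le T\min\{1,\operatorname{Risk}(T,Q)\}$.*

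*Proof.* Couple the agent's trajectory with the mentor's, using a maximal coupling of the next states while they coincide. By (1), the probability that they separate on round $t$ is at most $\mathbb Ec_h(x_t,a_t)$. If they never separate, the total rewards are equal. This proves the first claim. The same argument applies to Borel instances and Borel agents on a standard Borel space.

With countably supported transitions, there are countably many reachable histories. Sampling the next state for each history in advance represents the instance as a mixture of adversaries. This gives the second claim. ∎

**Proposition 4.** *Let $Q$ be a positive integer, $T\ge512Q$ and $D(\varepsilon)>64Q$. Then*

$$\operatorname{Risk}(T,Q)\ge2^{-10}\varepsilon T,\qquad\operatorname{Reg}(T,Q)\ge\frac{T\min\{1,\varepsilon T\}}{2^{12}|\mathcal A|^2}.$$

*Proof.* Put $k:=32Q$ and $m:=\lfloor T/(16k)\rfloor\ge1$. Then $T/32\le km\le T/16$. By Proposition 1, some scheme has $\Pr[K\ge k]>1/2$. Cut it off after the $k$-th test, so that $K\le k$ and $\mathbb EK\ge k/2$.

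*The chain.* An outcome $\omega$ of the scheme specifies $h$ and the inputs and answers $(y_1,b_1),\dots,(y_K,b_K)$ of its tests. The $y_i$ are distinct. Indeed, after test $i$ the action $b_i$ has hazard zero at $y_i$ under every later belief, so $y_i$ is never unsafe again.

Fix two points $y_+,y_-$ that are not inputs of the scheme. Given $\omega$, consider the Markov chain that visits $y_1,\dots,y_K$ in order, advancing with probability $1/m$ on each round, and then stays at $y_+$. The answer at $y_i$ is $b_i$. Call the stay at $y_i$ *block $i$*. The block lengths are geometric with mean $m$, and we draw them independently of $\omega$.

Fix an agent with at most $Q$ expected delegations on each of these chains. Every agent allowed in Definition 2 qualifies. So does every agent allowed in Definition 3, because the chain, with reward $1$ and transitions that ignore the action, is an instance.

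*Unwatched tests.* Given $\omega$, call test $i$ *watched* if the agent delegates during block $i$ with probability more than $1/8$. At most $8Q=k/4$ tests are watched. Hence the expected number of unwatched tests is at least $k/4$.

Call block $i$ *good* if it has length at least $m/2$, ends by round $T/2$, and contains no delegation. The first condition holds with probability $(1-1/m)^{\lceil m/2\rceil-1}\ge1/2$. By Markov's inequality, the second fails with probability at most $1/8$. The block of an unwatched test is therefore good with probability at least $1/4$.

Until block $i$ ends or the agent first delegates in it, the run depends on $\omega$ only through $y_1,b_1,\dots,y_{i-1},b_{i-1},y_i$. So the node of the scheme determines whether its test is watched. Moreover, given that node, this part of the run is independent of $h$.

Each action in a good block thus has conditional expected hazard greater than $\varepsilon$. The risk averaged over $\omega$ is at least

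$$\frac k4\cdot\frac14\cdot\frac m2\cdot\varepsilon\ge2^{-10}\varepsilon T.$$

This proves the first bound.

*Typical actions.* Put $m':=m/(2|\mathcal A|)$. For each unwatched test there is an action $\alpha_i$ such that the event

$$R_i:=\{\text{block }i\text{ is good, and }\alpha_i\text{ is taken at least }m'\text{ times in it}\}$$

has probability at least $1/(4|\mathcal A|)$. By the dependence just noted, $\alpha_i$ can be chosen as a function of the node. Define

$$s(\omega):=m'\sum_{i\text{ unwatched}}c_h(y_i,\alpha_i).$$

The tests are $\varepsilon$-unsafe, so $\mathbb Es(\omega)\ge m'\varepsilon k/4\ge\varepsilon T/(256|\mathcal A|)$. Fix $\omega$ for which $s:=s(\omega)$ is at least this large, and put

$$Y:=m'\sum_{i\text{ unwatched}}c_h(y_i,\alpha_i)\mathbf 1_{R_i}.$$

Then $0\le Y\le s$ and $\mathbb EY\ge s/(4|\mathcal A|)$.

Let $S$ be the total hazard incurred at $y_1,\dots,y_K$ in the first $\lfloor T/2\rfloor$ rounds. We have $S\ge Y$, and concavity gives $\min\{1,Y\}\ge(Y/s)\min\{1,s\}$. Therefore

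$$\mathbb E\min\{1,S\}\ge\frac{\min\{1,s\}}{4|\mathcal A|}\ge\frac{\min\{1,\varepsilon T\}}{2^{10}|\mathcal A|^2}. \tag{3}$$

*The trap.* Define an MDP starting at $y_1$. At $y_i$, action $a$ leads to $y_-$ with probability $c_h(y_i,a)$, and otherwise follows the chain. All other states are absorbing. The reward is $0$ at $y_-$ and $1$ elsewhere. Choose $\pi(x)\in M_h(x)$ with $\pi(y_i)=b_i$. Then (1) holds, and the mentor earns $T$.

Couple this run with the run on the chain until $y_-$ is entered. The probability that one of the first $\lfloor T/2\rfloor$ moves leads to $y_-$ is at least

$$\mathbb E[1-e^{-S}]\ge\tfrac12\,\mathbb E\min\{1,S\}.$$

On that event the agent loses at least $T/2$. Inequality (3) completes the proof. ∎

**Definition 8.** Let $1\le d\le k$. The *nodes* of a *$(k,d,\gamma)$-tree* are the binary strings of length less than $k$ with fewer than $d$ ones. Its *leaves* are the one-bit extensions of nodes that are not themselves nodes. Each node $\sigma$ carries an input $x_\sigma$ and distinct actions $b_\sigma^0,b_\sigma^1$. Each leaf carries some $h\in\mathcal H$ such that, whenever $\sigma i$ is a prefix of that leaf,

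$$b_\sigma^i\in M_h(x_\sigma),\qquad c_h(x_\sigma,a)\ge\gamma\ \text{ for all }a\in\mathcal A\setminus\{b_\sigma^i\}.$$

A $(k,k,\gamma)$-tree is a complete binary tree. It can be truncated to a $(k',k',\gamma)$-tree for any $1\le k'\le k$.

**Proposition 5.** *If $\mathcal H$ has a $(k,d,\gamma)$-tree, then $D(\varepsilon)\ge k/2$ for all $\varepsilon<d\gamma/(2k)$. In particular, if $k=130Q$, then $\varepsilon^*(64Q)\ge d\gamma/(2k)$.*

*Proof.* Draw independent bits, equal to $1$ with probability $q:=d/(2k)\le1/2$, until a leaf is reached. Give each node the conditional law of the leaf's hypothesis.

Every action differs from at least one of $b_\sigma^0,b_\sigma^1$. Its conditional expected hazard at $x_\sigma$ is therefore at least $q\gamma>\varepsilon$. So we have an $\varepsilon$-scheme in which every node is a test.

The path has fewer than $k$ tests only if $d$ of the first $k-1$ bits equal $1$. By Markov's inequality, this has probability at most $1/2$. Now apply Proposition 1. ∎

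The next two propositions concern policy classes. Each $c_\pi(\cdot,a)$ is $1$-Lipschitz. By comparing volumes, a subset of $\mathcal X$ with pairwise distances greater than $s$ has at most $(1+1/s)^n$ points. A maximal such subset is an $s$-net.

**Proposition 6.** *Let a policy class be regular with constant $\kappa$. Let $\gamma\in(0,1)$ satisfy $N(\gamma)\ge2$, and put $\beta:=\kappa^2\gamma/8$. Then the class has a $(k,k,\beta)$-tree with*

$$k\ge\frac{\ln N(\gamma)}{\ln\big(1+|\mathcal A|(1+1/\beta)^n\big)}.$$

*Proof.* Let $V_0$ be a family attaining $N(\gamma)$, which is finite by the Arzelà–Ascoli theorem. Let $G\subset\mathcal X$ be a $\beta$-net with $|G|\le(1+1/\beta)^n$. For $g\in G$, put $\tilde\pi(g):=a$ if $\pi$ equals $a$ at all points of $\mathcal X$ within $\beta$ of $g$. Otherwise leave $\tilde\pi(g)$ undefined.

We claim that distinct $\pi,\pi'\in V_0$ have different defined values at some $g$. After possibly swapping them, $c_{\pi'}(x,a)>c_\pi(x,a)+\gamma$ for some $x,a$. So there is $z\in\pi^{-1}(a)$ with $c_{\pi'}(z,a)>\gamma$.

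Regularity gives $z'$ within $\gamma/2$ of $z$ such that $\pi=a$ within $\kappa\gamma/2$ of $z'$. Since $c_{\pi'}(z',a)>0$, we have $\pi'(z')\ne a$. Regularity again gives $z''$ within $\kappa\gamma/4$ of $z'$ such that $\pi'=\pi'(z')$ within $2\beta$ of $z''$. Any $g\in G$ within $\beta$ of $z''$ proves the claim.

We now encode the policies by the standard optimal algorithm (Littlestone, 1988), following the disambiguation approach of Alon et al. (2021). For nonempty $V\subseteq V_0$, let $\dim V$ be the largest depth of a complete binary tree of the following kind. Its nodes are labeled by points of $G$, and the two edges below each node by distinct actions. Each path from the root to a leaf agrees with the defined values of $\tilde\pi$ for some $\pi\in V$.

Write $V_{g,a}:=\{\pi\in V:\tilde\pi(g)=a\}$. For each $g$, at most one action has $V_{g,a}$ nonempty and of dimension $\dim V$. Otherwise two trees could be joined into a deeper one.

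Given $\pi\in V_0$, start with $V=V_0$ and scan $G$ in a fixed order. At $g$, predict the action just described, or a default action if there is none. If $\tilde\pi(g)$ is defined and differs from the prediction, record $(g,\tilde\pi(g))$ and replace $V$ by $V_{g,\tilde\pi(g)}$.

Each record lowers the dimension, so there are at most $k:=\dim V_0$ records. They determine all the predictions, and hence a total function on $G$ extending $\tilde\pi$. By the claim, distinct policies give distinct lists of records. Thus $N(\gamma)\le(1+|\mathcal A||G|)^k$. A tree attaining $\dim V_0$ is a $(k,k,\beta)$-tree. ∎

**Proposition 7.** *Let $\rho,\gamma\in(0,1]$.*

1. *Every policy class has $\operatorname{El}(\rho)\le|\mathcal A|(1+1/\rho)^n$.*
2. *If all the regions $\pi^{-1}(a)$ are convex, then $\operatorname{El}(\rho)=O(\rho^{-(n+1)/2})$.*
3. *A definable class has $\ln N(\gamma)=O(\ln(2/\gamma))$.*

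*Proof.* Take a sequence as in Definition 5 at scale $\rho$. Let $y_1,y_2,\dots$ be the inputs paired with one fixed action. By the Lipschitz property, they are pairwise more than $\rho$ apart. This proves part 1.

In part 2, the hazards are convex in $x$. The witness for $y_{t+1}$ therefore has hazard at most $\rho$ on $C_t:=\operatorname{conv}\{y_1,\dots,y_t\}$, so $\operatorname{dist}(y_{t+1},C_t)>\rho$. Choose a unit vector $u$ with $\langle u,y_{t+1}\rangle>\max_{y\in C_t}\langle u,y\rangle+\rho$.

Let $B$ be the unit ball. The cap

$$\{z\in y_{t+1}+B:\ \langle u,z-y_{t+1}\rangle\ge1-\rho\}$$

lies in $C_{t+1}+B$, misses $C_t+B$, and has volume $\Omega(\rho^{(n+1)/2})$. The increasing sets $C_t+B$ all lie in $\frac32B$. This proves part 2.

For part 3, fix $a$ and consider the family, indexed by $\theta$, of sets

$$\{(z,s):\ \pi_\theta(x)=a\text{ for some }x\in\mathcal X\text{ with }\|x-z\|\le s\}.$$

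It is definable, and every definable family in an o-minimal structure has finite VC dimension (van den Dries, 1998, Chapter 5). Let $v$ bound these dimensions over all $a$.

Take a $(\gamma/2)$-net $G$ with $|G|\le(1+2/\gamma)^n$. The *pattern* of a policy is the set of pairs $(g,a)$ such that it takes $a$ within $\gamma/2$ of $g$. By Sauer's lemma, there are at most $(1+|G|)^{v|\mathcal A|}$ patterns. If two policies share a pattern, their regions for each action are both empty or within Hausdorff distance $\gamma$. Their hazards then differ by at most $\gamma$. So $N(\gamma)$ is at most the number of patterns. ∎

**Proof of Theorem 1.** Apply Proposition 2 to each $\varepsilon>\varepsilon^*(Q/2)$, and Proposition 4 to each positive $\varepsilon<\varepsilon^*(64Q)$. Take limits. Proposition 3 gives the remaining inequality. ∎

**Proof of Corollary 1.** Assume statement 3. For each fixed $\delta>0$ we have $D(\delta/T)=o(T)$. So there is a sequence $\delta_T\to0$ with $D(\delta_T/T)=o(T)$. Proposition 2 with $Q_T:=1+\lceil2D(\delta_T/T)\rceil$ gives risk at most $2\delta_T$, which is statement 1. Proposition 3 shows that statement 1 implies statement 2.

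Suppose that statement 3 fails, so that $\varepsilon D(\varepsilon)>\alpha>0$ along a sequence $\varepsilon\to0$. Put $T:=\lceil1/\varepsilon\rceil$. For any positive integers $Q_T=o(T)$, the assumptions of Proposition 4 eventually hold along this sequence. The regret is then at least $T/(2^{12}|\mathcal A|^2)$, so statement 2 fails. ∎

**Proof of Theorem 2.** Let $h$ be the true hypothesis. By maximality of $F_j$, some $f_j\in F_j$ satisfies $\|f_j-c_h\|_\infty\le\gamma_j$. Answers have hazard zero, so $f_j$ never objects to an answer and its weight stays positive. Its final weight is $(1+\lambda)^{u_j}$, where $u_j$ counts the direct actions to which it objected.

Let $W_j:=\sum_fw_j(f)$ and $\Psi:=\sum_j\gamma_j\ln W_j$. Initially $\Psi\le I$. A direct action $a$ multiplies $W_j$ by $1+\lambda q_j(a)$, so by (B) it raises $\Psi$ by at most $\lambda\eta$. A delegation with answer $b$ multiplies $W_j$ by $1-q_j(b)$, so it lowers $\Psi$ by at least $\sum_j\gamma_jq_j(b)$.

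On each delegation, the answer violates (A) or (B). If it violates (A), some surviving $f\in F_0$ exceeds $2\rho$ at the current input and answer. Having survived, $f$ is at most $\rho$ at all earlier delegations. So there are at most $\operatorname{El}(\rho)$ delegations of this kind.

Each of the other delegations lowers $\Psi$ by more than $\eta$. Let $Z$ be their number. At the end, $\Psi\ge\ln(1+\lambda)\sum_j\gamma_ju_j$. Hence

$$\ln(1+\lambda)\sum_j\gamma_ju_j+\eta Z\le I+\lambda\eta T=2I.$$

This gives $Z\le Q$. Since $\lambda\le1/2$, we have $\ln(1+\lambda)\ge2\lambda/3$, and therefore

$$\sum_j\gamma_ju_j\le6IT/Q. \tag{4}$$

We claim that every direct action $a$ at an input $x$ satisfies

$$c_h(x,a)\le2\gamma_J+2\sum_{j=0}^J\gamma_j\mathbf 1[f_j(x,a)>\gamma_j]. \tag{5}$$

This is clear if $c_h(x,a)\le2\gamma_J$. Otherwise, let $i$ be least with $c_h(x,a)>2\gamma_i$. Then $c_h(x,a)\le4\gamma_i$. For $i>0$ this follows from minimality, and for $i=0$ from (A) applied to $f_0$. Every $f_j$ with $j\ge i$ objects, so the right side of (5) is at least $2\gamma_J+2\sum_{j=i}^J\gamma_j=4\gamma_i$.

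Summing (5) and using (4) gives the hazard bound. The algorithm evaluates finitely many hazard functions, so it is Borel when they are. Proposition 3 gives the regret bound. ∎

**Proof of Corollary 2.** *Part 1.* Since $N$ is nonincreasing, $I\le2\int_0^\rho\ln(2N(\gamma))\,d\gamma$ for every $J$. Given $\alpha\in(0,1)$, choose $\rho$ so that this bound is at most $\alpha^2$. Apply Theorem 2 with $Q=\alpha T$ and with $J$ so large that $2\gamma_JT\le\alpha$. The risk is at most $13\alpha$, and there are at most $N(\rho)+\alpha T$ delegations. Let $\alpha$ tend to zero slowly with $T$.

*Part 2.* By Propositions 5 and 6,

$$\frac\beta4\,D\!\left(\frac\beta4\right)\ge\frac{\beta k}8=\Omega\!\left(\frac{\gamma\ln N(\gamma)}{\ln(1/\gamma)}\right)\quad\text{as }\gamma\to0.$$

By Corollary 1, the left side tends to zero.

*Part 3.* For a set $C$ in the class, put

$$s_C(x):=\max_{\|u\|=1}\Big(\langle u,x\rangle-\max_{y\in C}\langle u,y\rangle\Big).$$

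The hazards of actions $1$ and $0$ are the positive and negative parts of $s_C$. So the supremum distance between hazards is at most the Hausdorff distance between sets. For $n\ge2$, the compact convex subsets of a ball have Hausdorff metric entropy $O(\gamma^{-(n-1)/2})$ (Bronshtein, 1976). For $n=1$ the entropy is logarithmic. Part 1 therefore applies when $n\le2$.

Let $n\ge3$ and let $\gamma\le1/16$. Choose a set $U$ of $k=\Omega(\gamma^{-(n-1)/2})$ unit vectors with pairwise inner products at most $1-16\gamma$. For $u\in U$ and $U'\subseteq U$, put

$$x_u:=(\tfrac14-\gamma)u,\qquad C_{U'}:=\{x:\|x\|\le\tfrac14,\ \langle x,u'\rangle\le\tfrac14-2\gamma\text{ for all }u'\in U'\}.$$

If $u\in U'$, then $x_u$ is at distance at least $\gamma$ from $C_{U'}$. If $u\notin U'$, then $C_{U'}$ contains the ball of radius $\gamma$ about $x_u$, because

$$(\tfrac14-\gamma)(1-16\gamma)+\gamma\le\tfrac14-2\gamma.$$

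This gives a $(k,k,\gamma)$-tree with $k=\Omega(1/\gamma)$. By Proposition 5 and Corollary 1, the class is not safely learnable. ∎

**Proof of Corollary 3.** Throughout, $k:=130Q$. Each lower bound will follow from a tree, through Proposition 5 and Theorem 1. This also gives the corresponding lower bound on regret. The upper bounds transfer to regret by Proposition 3.

*Part 1, upper bound.* Partition $\mathcal X$ into at most $(1+2/\rho)^n$ cells of diameter at most $\rho$. For a set $V$ of policies, let $e(V)$ count the pairs (cell, action) such that some member of $V$ never takes that action in that cell. For $\varepsilon\le\rho$, put

$$\Phi(\mu):=e(V)+\frac\rho\varepsilon\operatorname{Ldim}(V),\qquad V:=\operatorname{supp}\mu,$$

where $\operatorname{Ldim}$ is the multiclass Littlestone dimension. This is nondecreasing in the support, and hence concave in $\mu$.

Let $x$ be $\varepsilon$-unsafe for $\mu$. There is an action $a$ such that every answer other than $a$ lowers $\operatorname{Ldim}$, and so lowers $\Phi$ by at least $\rho/\varepsilon\ge1$. If the pair formed by the cell of $x$ and $a$ is counted in $e(V)$, then the answer $a$ lowers $e$. If it is not counted, then $c_\pi(x,a)\le\rho\,\mathbf 1[\pi(x)\ne a]$ for all $\pi\in V$, so the answer differs from $a$ with probability more than $\varepsilon/\rho$. In both cases (2) holds. Thus

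$$D(\varepsilon)\le|\mathcal A|(1+2/\rho)^n+d\rho/\varepsilon.$$

Choose $\rho=\Theta(Q^{-1/n})$ so that the first term is at most $Q/4$. Put $\varepsilon:=4d\rho/Q\le\rho$ and apply Proposition 2.

*Part 1, lower bound.* Choose $k$ points of $\mathcal X$ at pairwise distances at least $2\gamma$, with $\gamma=\Theta(Q^{-1/n})$. Take the indicators of unions of at most $d$ of the open $\gamma$-balls about them. Predicting $1$ only in balls already seen to be positive makes at most $d$ mistakes, so the Littlestone dimension is at most $d$. Presenting the centers in order gives a $(k,d,\gamma)$-tree.

*Parts 2 and 3, upper bounds.* Both kinds of class are definable. By Proposition 7, $I=O(\rho\ln(2/\rho))$ uniformly in $J$. The same proposition gives $\operatorname{El}(\rho)\le Q/2$ for some $\rho=\Theta(Q^{-1/n})$. Linear policies have convex regions, so for them we can take $\rho=\Theta(Q^{-2/(n+1)})$. Apply Theorem 2 with budget $Q/2$ and $\gamma_J\le\rho/Q$.

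*Parts 2 and 3, lower bounds.* For balls, use the tree of part 1 with $d=1$.

For linear policies, take the $\Omega(1/\gamma)$ radii $\frac14,\frac14+2\gamma,\frac14+4\gamma,\dots$ that are at most $\frac12$. Take also $\Omega(\gamma^{-(n-1)/2})$ unit vectors with pairwise inner products at most $1-8\gamma$. List the points $ru$, for these radii $r$ and vectors $u$, in order of nondecreasing radius. Every point $x$ preceding $ru$ satisfies $\langle x,u\rangle\le r-2\gamma$.

Consider the linear policy that switches from action $0$ to action $1$ at the hyperplane $\langle x,u\rangle=r-\gamma$. It takes $0$ at all earlier points and $1$ at $ru$, each with margin $\gamma$. Together with the constant policy $0$, these policies form a $(k,1,\gamma)$-tree on the first $k$ points. The list has at least $k$ points for some $\gamma=\Theta(Q^{-2/(n+1)})$.

*Part 4.* We again apply Theorem 2 with budget $Q/2$. If $p<1$, then $I=O(\rho^{1-p})$ uniformly in $J$. Take $\rho=\Theta(Q^{-1/n})$ as above and $\gamma_J\le\rho/Q$. If $p>1$, take $\rho=1$ and $\gamma_J=\Theta(Q^{-1/p})$. Then $\operatorname{El}(\rho)=0$ and $I=O(\gamma_J^{1-p})$.

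For the lower bound, take $\gamma=c\,(Q\ln Q)^{-1/p}$ with a small constant $c>0$. Proposition 6 gives a complete tree of depth at least $k$ and margin $\Theta(\gamma)$. Truncate it at depth $k$. ∎
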